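\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\eq}[1]{Eq.~\ref{#1}}
\title{Sharp Communication Bounds for Exact Periodic $n$-Body Dynamics with Smooth Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the interprocessor communication needed to compute exactly the gravitational or Coulomb forces among $n\ge5$ equal particles in a three-dimensional periodic box. A message is a real number that may be any smooth function of the sender's data. On a systolic machine of $n$ identical analytic cells, at least $2\sqrt n-2$ circular shifts are necessary. Among such algorithms, the hyper-systolic one is therefore optimal to the last shift if $n=q^2+q+1$ with $q$ a prime power, and asymptotically optimal for all $n$. The cost cannot be amortized: if a cell stores at most $n/10-3\sqrt n$ numbers, then $\tau$ leap frog steps take at least $\tau(2\sqrt n-7)$ shifts, even when only the final state is wanted. For $p$ processors with individual programs and $n/p$ particles each, the optimal traffic per processor in one force evaluation is $(3\sqrt2+o(1))\,n/\sqrt p$ numbers as $p\to\infty$. The proofs rest on an analogue, for the Ewald potential, of H\"older's theorem on the gamma function.
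\end{abstract}

\section{Introduction}

Cosmological simulations, plasma physics and the molecular dynamics of charged systems share one inner loop: the summation of long-range pair forces among $n$ particles in a periodic box. On a machine with distributed memory this loop requires a great deal of communication. With one particle per processor, passing the coordinates around a ring takes $n-1$ circular shifts. The hyper-systolic algorithm of Lippert, Seyfried, Bode and Schilling \cite{LSBS} needs only $2k$ shifts, where $k=O(\sqrt n)$ is the length of a base in a problem of additive number theory. These authors also showed that $k\ge\sqrt{n-3/4}-1/2$. That bound concerns their own family of algorithms. It leaves open whether a method of a different kind could do better.

Three lines of earlier work bear on this question:
\begin{itemize}
\item Within the family, the best bases are known to first order. Singer's difference sets \cite{SINGER} attain the bound for $n=q^2+q+1$, with $q$ a prime power. Li, Li and Luo \cite{LLL} have proved that $k=(1+o(1))\sqrt n$ is possible for all $n$. Force decomposition \cite{HP,MAKINO} has the same order of communication.
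\item Lower bounds of this order are known \cite{DRISCOLL,CHRIST} under the assumption that every pair force is evaluated by a processor that holds both particles. The assumption is a real restriction. For the planar Coulomb law, all forces can be found exactly in $O(n\log^2n)$ arithmetic operations \cite{GERASOULIS}, so most pair forces are never formed.
\item Abelson \cite{ABELSON} introduced the model in which messages are arbitrary smooth functions. His two-party method cannot give more than a constant number of messages per particle here, since one party can send out its coordinates and receive its forces. Wang and Raviv \cite{WR} showed by counting that a schedule able to apply \emph{every} linear map over a finite field, with linear coding, needs $\sqrt{2n}-O(1)$ single-symbol rounds. Their algorithm is a factor $\sqrt2$ above this, and the count gives no bound for a specified map.
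\end{itemize}

In this work we obtain sharp bounds in Abelson's model for one specified force law, Newton's or Coulomb's in a periodic box. We first prove that the assumption above holds for every smooth algorithm: at every time step, every pair separation becomes known to some processor. This accounts for the $k$ forward shifts of the hyper-systolic algorithm. We then show that, on a systolic machine with analytic cells, coding cannot save the $k$ backward shifts either. Nor can it share them between consecutive time steps, as long as a cell stores only a small fraction of the system. All results concern exact real arithmetic. They say nothing about approximations such as the multipole method \cite{GR}, and they do not cover gravity in free space.

Section~\ref{CP} defines the problem and the machine. Section~\ref{RESULTS} recalls the hyper-systolic algorithm and states the four theorems. Section~\ref{MEET} proves that pairs must meet. Section~\ref{ONE} treats a single force evaluation and section~\ref{RUNS} treats whole runs. We close with a summary and the remaining questions.

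\section{The Computational Problem\label{CP}}

\paragraph{Forces.} Let $\cL\subset\R^3$ be a lattice. Its Ewald potential $\Phi$ \cite{EWALD} is the periodic solution, unique up to a constant, of Poisson's equation with a singularity $1/|z-\nu|$ at every $\nu\in\cL$ and a uniform neutralizing background. We allow any pair potential
\[
\phi=\gamma\Phi+\Psi,\qquad \gamma\in\R\setminus\{0\},
\]
where $\Psi$ is even, meromorphic on $\C^3$ and real analytic on $\R^3\setminus\cL$. The choice $\Psi=0$ gives gravity or the Coulomb law. The lattice sum of a Lennard-Jones potential is another admissible $\Psi$.

A \emph{force evaluation} maps the positions $x=(x_1,\dots,x_n)$, distinct modulo $\cL$, to
\begin{equation}
F_i(x)=\sum_{j\ne i}\nabla\phi(x_i-x_j),\qquad i=1,\dots,n.
\end{equation}
A \emph{run} of $\tau$ leap frog steps maps $(x^0,x^1)$ to $(x^\tau,x^{\tau+1})$, where
\begin{equation}
x^{t+1}=2x^t-x^{t-1}+F(x^t),\qquad t=1,\dots,\tau.\label{LEAP}
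\end{equation}
The step size has been absorbed into $\phi$. Intermediate positions need not be delivered. We regard a force evaluation as having the single step $t=1$, with $x^1=x$.

\paragraph{Algorithms.} There are $p$ processors. Each owns $g=n/p$ particles, where $g$ is an integer, and keeps a list of real numbers, called \emph{words}. Initially the list consists of the input coordinates of its own particles. In each round $r=1,\dots,T$, a processor
\begin{enumerate}
\item replaces its list by a new list computed from the old one,
\item may send one entry to any other processor,
\item appends the word it receives, of which there is at most one.
\end{enumerate}
Finally it computes the outputs of its own particles from its list. All local maps are $C^\infty$ and otherwise arbitrary, and they cost nothing. The schedule is fixed, but the algorithm has to be correct only on some non-empty open set $X$ of collision-free inputs.\footnote{A program with data-dependent branches is therefore covered as soon as one of its paths is followed on an open set.}

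We call $T$ the \emph{time}. The \emph{traffic} $W\le T$ is the least number such that every processor sends at most $W$ words and receives at most $W$ words. The \emph{memory} $M$ is the greatest length of a list.

An algorithm is \emph{systolic} if the processors are labelled by $\Z_p$, all apply the same real analytic maps, and in round $r$ processor $v$ sends to $v+a_r$. Here we require $X$ to be connected and invariant under cyclic relabelling of the processors, as is the set of all collision-free inputs. For $p=n$, a \emph{shift} of one vector in $\R^3$ per processor takes three rounds.

\section{Hyper-Systolic Computation and Its Optimality\label{RESULTS}}

Let $\{c_0=0,c_1,\dots,c_k\}\subset\Z_p$ be a set whose differences cover $\Z_p$. The algorithm of \cite{LSBS} moves the coordinates by the strides $c_l-c_{l-1}$ and keeps every copy. Any two particles then share a processor. The partial forces are accumulated along the reverse sequence of strides. This is a systolic algorithm with time $6gk$ per force evaluation and memory $O(gk)$. One can take $k=q$ if $p=q^2+q+1$ with $q$ a prime power \cite{SINGER}, and $k=(1+o(1))\sqrt p$ as $p\to\infty$ \cite[Theorem~1.1]{LLL}. The time per evaluation is then $(6+o(1))\,n/\sqrt p$.

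Our first theorem describes the structure of every algorithm.

\begin{theorem}\label{TMEET}
Consider any algorithm for a force evaluation with $n\ge2$, or for a run with $n\ge11$. Near every point of a dense open subset of $X$, the following holds. For every step $t$ and all $i\ne j$, the vector $x_i^t-x_j^t$ is a smooth function of the list of a single processor after some round $r\ge0$.
\end{theorem}

\begin{theorem}\label{TONE}
Consider a force evaluation with $n\ge2$.

(a) Every systolic algorithm has
\[
W\ \ge\ 6\sqrt{(n^2-1)/p}-6n/p .
\]
In particular, for $p=n\ge5$ it needs at least $2\sqrt n-2$ shifts.

(b) Every algorithm has
\[
W\ \ge\ 3\sqrt{2(n^2-1)/p}-6n/p ,
\]
and there are algorithms with $W=(3\sqrt2+o(1))\,n/\sqrt p$ as $p\to\infty$.
\end{theorem}

For $n=q^2+q+1$ we have $2\sqrt n-2>2q-1$. Thus no systolic algorithm can save even one of the $2q$ shifts of a Singer base. Table~\ref{TAB} compares the bound with the bases listed in \cite{LSBS}.

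\begin{table}[htb]
\centering
\begin{tabular}{|l|cccccc|}
\hline
$n=p$ & 7 & 13 & 16 & 21 & 32 & 64\\
\hline
shifts used in \cite{LSBS} & 4 & 6 & 8 & 8 & 12 & 16\\
bound of Theorem~\ref{TONE}(a) & 4 & 6 & 6 & 8 & 10 & 14\\
\hline
\end{tabular}
\caption{Shifts for one force evaluation.\label{TAB}}
\end{table}

For long runs the memory has to be restricted. Otherwise every processor could collect all initial data in $6n$ rounds and continue alone.

\begin{theorem}\label{TRUN}
Let $p=n$ and $10M+30\sqrt n\le n$. Every systolic algorithm for a run of $\tau\ge1$ steps has $T\ge\tau(6\sqrt n-19)$. It therefore needs at least $\tau(2\sqrt n-7)$ shifts.
\end{theorem}

\begin{theorem}\label{TGEN}
Let $M+8n/\sqrt p\le n$. Every algorithm for a run of $\tau\ge2$ steps has
\[
T\ \ge\ \Big\lfloor\frac{\tau-2}{3}\Big\rfloor\Big(\frac{3n}{\sqrt p}-4\Big).
\]
\end{theorem}

Repeating the hyper-systolic evaluation matches Theorem~\ref{TRUN} including the leading constant. For large $\tau$ and $p$ it matches Theorem~\ref{TGEN} within a factor $6+o(1)$.

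\section{Pairs Must Meet\label{MEET}}

\subsection{Motivation}

Suppose that we could perturb the potential of a single pair, and that the local maps of the algorithm could be adjusted to follow. The change of the output would be a sum of contributions, each originating in one processor. A processor that does not know the separation of the pair cannot notice some motion that changes it. If the admissible perturbations form a large enough family, finitely many such contributions cannot reproduce them all.

Our potential is fixed. We shall see, however, that no algebraic differential equation distinguishes $\phi$ from $\phi$ plus a harmonic function. The conditions for an algorithm to be correct are algebraic differential equations. So the perturbation can be carried out formally, by means of K\"ahler differentials. This use of differentials goes back to Johnson \cite{JOHNSON} and Ax \cite{AX}. The elimination in Lemma~\ref{LSEP} is an elementary form of the calculus of characteristic varieties. It is related in spirit to the work of Vitushkin and Henkin on linear superpositions \cite{VH}.

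\subsection{The periodic potential}

Write $\phi_\alpha=\partial^\alpha\phi$ and $\zeta\cdot\zeta=\zeta_1^2+\zeta_2^2+\zeta_3^2$. Call a real vector $u=(u_\alpha)_{|\alpha|\le m}$ \emph{harmonic} if $\sum c_\alpha u_\alpha=0$ for every polynomial $c=\sum_{|\alpha|\le m}c_\alpha\zeta^\alpha$ divisible by $\zeta\cdot\zeta$. The next lemma plays the role that H\"older's theorem \cite{HOELDER} plays for the gamma function.

\begin{lemma}\label{LHOL}
Let $R$ be a real polynomial with $R\big(z,(\phi_\alpha(z))_{|\alpha|\le m}\big)=0$ on a non-empty open set. Then $R\big(z,(\phi_\alpha(z)+u_\alpha)\big)=0$ for all harmonic $u$ and all $z\in\R^3\setminus\cL$.
\end{lemma}

\begin{proof}
Put $Q_\nu=(z-\nu)\cdot(z-\nu)$ and $G_\nu=Q_\nu^{-1/2}$. For $\nu\ne0$, the function $G_\nu$ is holomorphic and $O(1/|\nu|)$ on the complex ball $|z|\le|\nu|/3$. There it differs from its quadratic Taylor polynomial $G_\nu^*$ at $0$ by $O(|z|^3/|\nu|^4)$. Hence $S=G_0+\sum_{\nu\ne0}(G_\nu-G_\nu^*)$ converges. Its third derivatives are absolutely convergent lattice sums, so they are periodic. The function $\Phi-S$ has constant Laplacian on $\R^3$. Its third derivatives are harmonic and periodic, hence constant, and so $\Phi-S$ is a polynomial. Consequently, on every complex ball $B$ about $0$, the potential $\phi$ is a meromorphic function plus finitely many terms $\gamma G_\nu$, among them all those with $\nu\in B$.

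The identity $R=0$ holds on all of $\R^3\setminus\cL$ by analyticity. Fix a point $z_0$ of this set and a finite set $A\subset\cL$, and let $B$ contain both. The cones $Q_\nu=0$ are irreducible and distinct. For $\nu\in A$, take a loop in $B$ that starts at $z_0$ and winds once around the cone $Q_\nu=0$ at a generic point. Continuation along it changes the sign of $G_\nu$ and leaves all other terms unchanged. The identity $R=0$ survives continuation. Thus the polynomial $R_0(u)=R(z_0,(\phi_\alpha(z_0)+u_\alpha))$ satisfies
\begin{equation}
R_0\Big(\sum_{\nu\in A}u^\nu\Big)=0\quad\text{for all finite }A\subset\cL,
\qquad u^\nu_\alpha=-2\gamma\,\partial^\alpha G_\nu(z_0).\label{CUBE}
\end{equation}

The vectors $u^\nu$ are harmonic. They span all harmonic vectors, even after finitely many are removed. Indeed, suppose that $c(\partial)G_\nu(z_0)=0$ for all but finitely many $\nu$. The polynomial $|w|^{2m+1}c(\partial)|w|^{-1}$ then vanishes at almost all points of the translated lattice $z_0-\cL$, so it is zero. The distribution $c(\partial)|w|^{-1}$ is therefore supported at the origin. Its Fourier transform, a multiple of $c(i\zeta)/(\zeta\cdot\zeta)$, is a polynomial, and so $\zeta\cdot\zeta$ divides $c$.

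Suppose that the restriction of $R_0$ to the harmonic vectors is not zero. Its degree $D$ is positive, since $R_0(0)=0$. Take the alternating sum of \eq{CUBE} over all subsets of $D$ distinct lattice points $\nu_1,\dots,\nu_D$. It shows that the symmetric $D$-linear form of the leading part vanishes at $(u^{\nu_1},\dots,u^{\nu_D})$. Let the $\nu_l$ range over $D$ disjoint finite sets whose vectors each span. Then the form vanishes identically, a contradiction.
\end{proof}

\subsection{Differential algebra and parallel processing}

Let $\chi_1,\dots,\chi_N$ be the input coordinates, where $N=3n$ or $6n$. A \emph{pair} $e$ consists of a step $t$ and two particles $i<j$. Its separation is $z_e=x_i^t-x_j^t$. Consider the finitely many functions that occur as list entries or as components of separations. Choose a point of $X$ near which every subfamily has a Jacobian of constant rank. Such points form a dense open set.

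We replace each function by its Taylor series at this point, an element of the fraction field $K$ of the ring of real formal power series. For $w\in K$, let $dw=(\partial_1w,\dots,\partial_Nw)\in K^N$ be the gradient. From now on, spans and dimensions are taken over $K$.

Let $U_{v,r}$ be the span of the gradients of the list of processor $v$ after round $r$. By the chain rule, it contains the gradient of everything computed from that list. The step map of \eq{LEAP} is invertible, so the $3n$ gradients $dx^t$ are independent for each $t$. Let $P_e$ be the three-dimensional span of $dz_e$. We say that $v$ \emph{holds} $e$ after round $r$ if $P_e\subset U_{v,r}$. By the constant rank theorem, this means that $z_e$ is locally a smooth function of the list.

Let $\Omega$ be the space of K\"ahler differentials of $K$ over $\R(\chi)$, with universal derivation $\delta:K\to\Omega$. Thus $\delta\chi_a=0$, and every derivation of $K$ that kills $\R(\chi)$ factors through $\delta$ by a $K$-linear map. Since the $\partial_a$ preserve $\R(\chi)$, they act on $\Omega$ as commuting additive maps with
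\[
\partial_a(u\,\delta w)=(\partial_au)\,\delta w+u\,\delta(\partial_aw)
\]
\cite{JOHNSON,AX}. A \emph{vector field} $\xi=\sum\xi_a\partial_a$, with $\xi_a\in K$, acts by $\xi\omega=\sum\xi_a\,\partial_a\omega$. We call $\eta\in\Omega$ \emph{flat} for a subspace $U\subset K^N$ if $\xi\eta=0$ for all $\xi$ that annihilate $U$.

\begin{lemma}\label{LFLAT}
Let $du_1,\dots,du_m$ be a basis of $U$, and let $dw=\sum A_l\,du_l$. Then $\eta=\delta w-\sum A_l\,\delta u_l$ is flat for $U$.
\end{lemma}

\begin{proof}
Suppose that $\xi u_l=0$ for all $l$. Equality of the mixed derivatives of $w$ gives $\sum_l(\partial_bA_l\,\partial_au_l-\partial_aA_l\,\partial_bu_l)=0$. Multiplying by $\xi_b$ and summing over $b$, we get $\sum(\xi A_l)\,du_l=0$. Hence $\xi A_l=0$. Next apply $\delta$ to $\partial_aw=\sum A_l\,\partial_au_l$, multiply by $\xi_a$ and sum over $a$. This gives $\xi\,\delta w=\sum A_l\,\xi\,\delta u_l$. Together these identities give $\xi\eta=0$.
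\end{proof}

Call $\omega\in\Omega$ \emph{$\xi$-finite} if it lies in a finite-dimensional subspace $Z$ with $\xi Z\subset Z$. Such elements form a subspace. It is closed under every $\partial_a$, because $Z+\sum_aK\,\partial_aZ$ is again finite-dimensional and, by $\xi\partial_a=\partial_a\xi-\sum_b(\partial_a\xi_b)\partial_b$, stable under $\xi$.

For a pair $e$, let $\cN_e$ consist of all finite sums $\omega_1+\dots+\omega_m$ in which each $\omega_l$ is $\xi_l$-finite for some $\xi_l$ with $\xi_lz_e\ne0$. This is a subspace closed under the $\partial_a$, and
\begin{equation}
\eta\text{ flat for }U,\quad P_e\not\subset U\quad\Longrightarrow\quad\eta\in\cN_e.\label{BLIND}
\end{equation}
The set $K_e=\{w\in K:\delta w\in\cN_e\}$ is a subfield that contains $\R(\chi)$ and is closed under the $\partial_a$. A vector or matrix is said to lie in $K_e$ if its entries do. For a set $E$ of pairs, $\cN_E$ and $K_E$ denote the intersections over $e\in E$.

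The formal perturbation of the potential of the pair $e$ is given by
\[
\theta_{e,\alpha}=\delta\big(\phi_\alpha(z_e)\big)-\nabla\phi_\alpha(z_e)\cdot\delta z_e .
\]
By Lemma~\ref{LFLAT} these elements are flat for $P_e$. For $c=\sum c_\alpha\zeta^\alpha\in K[\zeta]$, put $\theta_e(c)=\sum c_\alpha\theta_{e,\alpha}$. Differentiating the definition gives
\begin{equation}
\xi\,\theta_e(c)=\theta_e\big((\xi z_e\cdot\zeta)\,c+\xi c\big),\label{SYMBOL}
\end{equation}
where $\xi c$ is formed coefficient by coefficient.

\begin{lemma}\label{LSEP}
If $c\ne0$ and $\theta_e(c)\in\cN_e$, then $\zeta\cdot\zeta$ divides the homogeneous part of $c$ of highest degree.
\end{lemma}

\begin{proof}
First let $\theta_e(c)=0$. Put $m=\deg c$ and let $u$ be harmonic. Since $z_e$ is an analytic submersion, every real polynomial relation among $z_e$ and the $\phi_\alpha(z_e)$ is an identity as in Lemma~\ref{LHOL}. By that lemma, its derivative in the direction $u$ is again a relation. Hence there is a derivation $D$ over $\R$ with $Dz_e=0$ and $D(\phi_\alpha(z_e))=u_\alpha$ for $|\alpha|\le m$. It extends to $K$, as the characteristic is zero. The derivation $D-\sum(D\chi_a)\partial_a$ kills $\R(\chi)$ and so defines a linear form on $\Omega$. By the chain rule, this form sends $\theta_{e,\alpha}$ to $u_\alpha$. Thus $\sum c_\alpha u_\alpha=0$ for all harmonic $u$, and $\zeta\cdot\zeta$ divides $c$.

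In general write $\theta_e(c)=\omega_1+\dots+\omega_m$ as in the definition of $\cN_e$, and use induction on the number of terms. The last term is $\xi$-finite for some $\xi$ with $\xi z_e\ne0$. So it is killed by an operator $\xi^b+A_1\xi^{b-1}+\dots+A_b$ with $A_l\in K$. This operator maps every other $\omega_l$ to a $\xi_l$-finite element. By \eq{SYMBOL} it maps $\theta_e(c)$ to $\theta_e(c')$, where the leading part of $c'$ is that of $c$ times $(\xi z_e\cdot\zeta)^b$. By induction, $\zeta\cdot\zeta$ divides this product. Being irreducible, it divides the leading part of $c$.
\end{proof}

\begin{lemma}\label{LUNK}
Suppose that no processor holds $e$ after any of the rounds $0,\dots,r$. Then every $w\in K$ with $dw\in U_{v,r}$ for some $v$ lies in $K_e$.
\end{lemma}

\begin{proof}
We use induction on $r$. The list entries after round $r$ lie in $K_e$: they are inputs if $r=0$, and otherwise their gradients lie in spaces $U_{v',r-1}$. By Lemma~\ref{LFLAT}, $\delta w$ is a combination of their differentials and an element flat for $U_{v,r}$. The latter lies in $\cN_e$ by \eq{BLIND}.
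\end{proof}

\subsection{Different time steps}

Applying \eq{BLIND} to $\theta_{f,\alpha}$, we find
\begin{equation}
P_f\ne P_e,\quad z_f\in K_e\quad\Longrightarrow\quad\phi_\alpha(z_f)\in K_e\ \text{ for all }\alpha.\label{OTHER}
\end{equation}
Different pairs of the same step have different spaces. To compare different steps, let $H_e$ be the Hessian of $\phi$ at $z_e$, and put $H_*=\mathrm{diag}(1,1,-2)$.

\begin{lemma}\label{LPOS}
Consider a run with $n\ge11$, and let $E$ be a set of pairs of one step $t\le\tau$.

(a) The spaces $P_e$ of all pairs of the steps $1,\dots,\tau$ are distinct.

(b) A polynomial with coefficients in $K_E$ that vanishes at $(H_e)_{e\in E}$ also vanishes at $(H_e+\mu_eH_*)_{e\in E}$ for all real $\mu_e$.

(c) Suppose that $E$ omits at most $L$ of the pairs through each particle. Let $U$ be spanned by gradients of elements of $K_E$, and let $I$ be a set of particles with $\dim U+4|I|+L\le n$. Then the $3|I|$ gradients $dx_i^{t+1}$, $i\in I$, are independent modulo $U$.
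\end{lemma}

\begin{proof}
Assume (a) for the steps up to $t$, which is true for $t=1$. We prove (b) and (c) for $t$, and then (a) up to $t+1$. Let $e$ be a pair of step $t$. By Eqs.~\ref{LEAP} and~\ref{OTHER}, the field $K_e$ contains $x^0,\dots,x^t$ and the Hessians of all other pairs of step $t$.

(b) Let $R$ be the polynomial, and let $R_{e,\alpha}$ be its derivative with respect to the entry $\phi_\alpha(z_e)$, $|\alpha|=2$. Apply $\delta$ to $R=0$. We get $\theta_e(c)\in\cN_e$ with $c=\sum_{|\alpha|=2}R_{e,\alpha}\zeta^\alpha$. By Lemma~\ref{LSEP}, $c$ is a multiple of $\zeta\cdot\zeta$. Since $H_*$ has trace zero, the derivative of $R$ along $H_*$ in the argument $H_e$ vanishes at the given point. This derivative again has coefficients in $K_E$. Iteration and Taylor's formula give the claim.

(c) Let $U'$ be the span of $U$ and the $dx_i^t$, $i\in I$. By the exchange lemma, there is a set $J$ of at most $\dim U+3|I|$ particles such that the $dx_j^t$, $j\notin J$, are independent modulo $U'$. Necessarily $I\subset J$. Choose greedily distinct partners $\pi(i)\notin J$, for $i\in I$, with $\{i,\pi(i)\}\in E$. By \eq{LEAP},
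\[
dx_i^{t+1}=2\,dx_i^t-dx_i^{t-1}+\sum_{j\ne i}H_{ij}\,(dx_i^t-dx_j^t).
\]
Form the matrix of these rows, for $i\in I$, and of a basis of $U$ with entries in $K_E$. Suppose that all its minors of full size vanish. By (b), applied to the chosen pairs, they still vanish when $\mu H_*$ is added to each $H_{i\pi(i)}$. The coefficients of $\mu^{3|I|}$ then show that the rows $H_*(dx_i^t-dx^t_{\pi(i)})$ are dependent modulo $U$. This contradicts the choice of $J$.

Finally, let $f$ be a pair of a step up to $t$, and let $I$ consist of two particles. Apply (c) with $U=P_f$, with $L=0$ and with $E$ the set of all pairs of step $t$. It shows that the pair $I$ of step $t+1$ has a space different from $P_f$.
\end{proof}

Fix a step $t$ and put $\kappa=\delta F(x^t)\in(\Omega^3)^n$. Let $e=\{i,j\}$ be a pair of this step, and let $\lambda=(\lambda_1,\dots,\lambda_n)\in(K^3)^n$. Modulo $\cN_e$ only the force of the pair $e$ contributes to $\kappa$, so $\lambda\cdot\kappa\equiv\theta_e((\lambda_i-\lambda_j)\cdot\zeta)$. Lemma~\ref{LSEP} gives the fact on which all our bounds rest:
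\begin{equation}
\lambda\cdot\kappa\in\cN_e\quad\Longrightarrow\quad\lambda_i=\lambda_j.\label{KEY}
\end{equation}
In a run we also have $\delta x^{t+1}\equiv\kappa$ modulo $\cN_e$.

\begin{proof}[Proof of Theorem~\ref{TMEET}]
Suppose that a pair $e$ of step $t$ is never held. By Lemma~\ref{LUNK}, all outputs lie in $K_e$. For a force evaluation this says that $F(x^t)\in K_e$. For a run, solve \eq{LEAP} backwards from $(x^\tau,x^{\tau+1})$. By \eq{OTHER} and Lemma~\ref{LPOS}(a), we reach $x^{t+1}\in K_e$. Since $x^{t-1},x^t\in K_e$, again $F(x^t)\in K_e$. In both cases \eq{KEY} is contradicted.
\end{proof}

\section{One Force Evaluation\label{ONE}}

\subsection{Counting the partial forces}

Fix a step $t$. A subspace $V\subset K^N$ defines an equivalence relation on the particles: $i\sim j$ if $d(x_i^t-x_j^t)$ lies in $V$. Let $s(V)$ be $n$ minus the number of classes. Let $P(V)\subset V$ be the sum of the spaces $P_e$ of step $t$ that are contained in $V$. Then $\dim P(V)=3s(V)$.

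Theorem~\ref{TMEET} only bounds how much the processors must learn. The next lemma also bounds how much they must return.

\begin{lemma}\label{LCOUNT}
Let $E$ be a set of pairs of step $t$ that omits at most $L$ pairs through each particle. For each processor $v$, let a subspace $V_v$ and $n_v$ elements flat for $V_v$ be given. Let $\Lambda\subset(K^3)^n$ be a subspace such that, for each $\lambda\in\Lambda$, the element $\lambda\cdot\kappa$ is a linear combination of the given flat elements modulo $\cN_E$. Then
\[
\sum_vs(V_v)\,(n_v+3)\ \ge\ n\,(\dim\Lambda-3L-3).
\]
\end{lemma}

\begin{proof}
Choose the coefficients of the combination to be linear in $\lambda$. Call the smallest particle of each class its \emph{root}. Fix $j$, and impose three kinds of linear conditions on $\lambda\in\Lambda$:
\begin{enumerate}
\item For each $v$ in which $j$ is not a root, the $n_v$ coefficients belonging to $v$ vanish.
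\item $\lambda_i=\lambda_j$ whenever $i\ne j$ lies, for some $v$, in a class with root $j$.
\item $\lambda_i=\lambda_j$ whenever $\{i,j\}\notin E$.
\end{enumerate}
Let $i\ne j$ occur in neither 2 nor 3, and put $e=\{i,j\}$. Every $v$ with $P_e\subset V_v$ then falls under 1. By \eq{BLIND} we have $\lambda\cdot\kappa\in\cN_e$, and \eq{KEY} gives $\lambda_i=\lambda_j$. So every solution has $\lambda_1=\dots=\lambda_n$, and there must be at least $\dim\Lambda-3$ scalar conditions.

Now sum over $j$. Each $v$ has exactly $s(V_v)$ particles that are not roots. The three kinds therefore contribute at most $\sum s(V_v)n_v$, $3\sum s(V_v)$ and $3Ln$ conditions.
\end{proof}

\subsection{The lower bounds}

Let $V_v$ be the span of the gradients of the inputs of $v$ and of all words it receives, and put $s_v=s(V_v)$. The space $P(V_v)$ and the gradients of the inputs of $v$ together span a space of dimension $3s_v+3$. It has a basis of gradients of linear functions of the input, and $\delta$ kills these functions. Extend this basis to one of $V_v$ by going through the received words in the order of arrival. Call the selected words \emph{essential}.

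Suppose that $v$ receives $h_v$ essential words and sends $h_v'$ of them. Then
\begin{equation}
3s_v+3+h_v\le W+3g,\qquad h_v'\le W,\qquad\sum_vh_v'=\sum_vh_v.\label{BUDGET}
\end{equation}

Let $w$ be a word sent by $v$, or one of its outputs. By Lemma~\ref{LFLAT}, $\delta w$ is an element $\eta_w$, flat for $V_v$, plus a combination of the differentials of essential words that $v$ has received earlier. By induction on time, every output $w$ therefore has $\delta w$ equal to $\eta_w$ plus a combination of the $\eta_{w'}$ with $w'$ essential. Thus Lemma~\ref{LCOUNT} applies with $\Lambda=(K^3)^n$, $L=0$ and $n_v=h_v'+3g$.

Its proof gives slightly more here. For $j\ge2$, the pair $\{1,j\}$ is held by some processor $v$, and $j$ is not a root there. The coefficients of the flat elements of the outputs of $v$ are the components of $\lambda_i$ for the particles $i$ owned by $v$. So condition 1 also excludes the non-zero constant solutions, and we gain 3 for each $j\ge2$. With $A_v=3s_v$ and $B_v=n_v+3$, this yields
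\begin{equation}
\sum_vA_vB_v\ \ge\ 3\big(n(3n-3)+3(n-1)\big)=9(n^2-1).\label{PRODUCT}
\end{equation}
Put $W'=W+6g$. By \eq{BUDGET}, we have $A_v,B_v\le W'$ and $\sum_v(A_v+B_v)\le pW'$. Hence $A_vB_v\le W'(A_v+B_v)/2$, and the left side of \eq{PRODUCT} is at most $pW'^2/2$. This is the lower bound of Theorem~\ref{TONE}(b).

In a systolic algorithm, all functions are analytic on the connected set $X$. The rank over $K$ of a family of gradients is then the size of its largest minor that does not vanish identically on $X$. This number is invariant under cyclic relabelling. Hence all $A_v$ have the same value $A$, and the left side of \eq{PRODUCT} is at most $pA(W'-A)\le pW'^2/4$. This is the bound of Theorem~\ref{TONE}(a).

For $p=n$ and $S$ shifts, we have $W\le3S$ and obtain $(S+2)^2\ge4n-4/n$. The left side is an integer, so $(S+2)^2\ge4n$ for $n\ge5$.

\subsection{An asymptotically optimal algorithm}

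To attain Theorem~\ref{TONE}(b), we let half of the machine compute while the other half distributes and collects. Let $q$ be the least prime with $m=q^2+q+1\ge p/2$. By the prime number theorem, $m=(1+o(1))p/2$. Divide the particles into at most $m$ groups, each consisting of the particles of at most two processors. Identify the groups with points of the projective plane of order $q$. Assign its $m$ lines to $m$ processors, the \emph{workers}, and assign each pair of particles to one line through their groups.

List the $m(q+1)$ incidences of points and lines, point by point. Deal them out in consecutive blocks of $\lceil m(q+1)/(p-m)\rceil=(1+o(1))q$ to the remaining processors, the \emph{servers}. Each point meets $O(1)$ servers, and each server meets $O(1)$ points.

The owners send their coordinates to the servers of their group. For each incidence, the server passes at most $6g$ coordinates to the worker, and later receives at most $6g$ components of partial forces. It adds these up and returns the sums to the owners. The traffic is $6g(1+o(1))q+O(g)=(3\sqrt2+o(1))\,n/\sqrt p$. This completes the proof of Theorem~\ref{TONE}.\qed

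\section{Molecular Dynamics Runs\label{RUNS}}

Theorem~\ref{TONE} cannot simply be multiplied by $\tau$. An algorithm need not deliver intermediate forces, and a word might serve as a partial force of one step and as a coordinate of the next.

\subsection{Systolic machines}

We prove Theorem~\ref{TRUN}. Label the particles by $\Z_n$, like the processors. Append three rounds in which each processor sends its $x_v^{\tau+1}$ to its neighbour. As above, all ranks are invariant under cyclic relabelling. In particular, if a pair is held after some round, then so are all its cyclic translates.

\paragraph{Windows.} For $1\le t\le\tau+1$, let $\Gamma_t(r)$ be the subgroup of $\Z_n$ generated by the differences $i-j$ of the pairs of step $t$ held up to round $r$. It eventually equals $\Z_n$, by Theorem~\ref{TMEET} or by the appended rounds. Let $r_t$ be the first round with $|\Gamma_t(r_t)|>\sqrt n$. Clearly $r_1\ge1$.

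Let $t\le\tau$ and $r_t\ge1$. Let $E_t$ consist of the pairs of step $t$ with $i-j\notin\Gamma_t(r_t-1)$. It omits at most $L=\sqrt n-1$ pairs through each particle, and none of its pairs is held before round $r_t$.

No pair $\{i,j\}$ of step $t+1$ is held before round $r_t$ either. Otherwise Lemma~\ref{LUNK} would put the components of $\kappa_i-\kappa_j$ into $\cN_{E_t}$. This contradicts \eq{KEY} for any $\{i,l\}\in E_t$ with $l\ne j$. By induction,
\[
1\le r_1\le r_2\le\dots\le r_{\tau+1}\le T+3.
\]
\emph{Window} $t$ consists of the $T_t=r_{t+1}-r_t+1$ rounds $r_t,\dots,r_{t+1}$. Put $A_{v,t}=U_{v,r_t-1}$. Let $Y_{v,t}$ be the span of $A_{v,t}$ and the gradients of the words that $v$ receives in window $t$. It contains $U_{v,r}$ for $r_t-1\le r\le r_{t+1}$, and in particular $A_{v,t+1}$.

We define spaces $P_{v,t}$ backwards in $t$, starting with $P_{v,\tau+1}=0$. If $T_t\ge M+6\sqrt n$, the window is \emph{long} and we put $P_{v,t}=0$. Otherwise we put
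\[
V_{v,t}=Y_{v,t}+P_{v,t+1},\qquad P_{v,t}=P(V_{v,t}),
\]
where $P(\cdot)$ refers to step $t$. The numbers $3s_t=\dim P_{v,t}$ and $\rho_t=\dim(P_{v,t}\cap A_{v,t})\le M$ do not depend on $v$. The number $\rho_t$ measures what a processor knows of step $t$ in advance. With $B=2M+6\sqrt n$, we prove by downward induction that
\begin{equation}
3s_t\le B,\qquad T_t\ \ge\ 6\sqrt n-16+\rho_{t+1}-\rho_t.\label{WINDOW}
\end{equation}
Both statements are immediate for a long window. Fix a window $t$ that is not long, and write $E$, $V_v$, $Y_v$ for $E_t$, $V_{v,t}$, $Y_{v,t}$.

\paragraph{What a processor receives.} We have $\dim Y_v\le B$ and $\dim V_v\le2B$. The subspace $Z_v=A_{v,t}+P_{v,t}$ of $V_v$ is spanned by gradients of elements of $K_E$, by Lemma~\ref{LUNK} and because $x^t\in K_E$. The space $P_{v,t+1}$ involves at most $2s_{t+1}\le2B/3$ particles. Since
\[
2B+\tfrac83B+\sqrt n\le10M+30\sqrt n\le n,
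\]
Lemma~\ref{LPOS}(c) gives $Z_v\cap P_{v,t+1}=0$.

Choose a basis of $V_v$ in three stages. First take gradients of elements of $K_E$ that form a basis of $Z_v$. Then take gradients of components of separations that form a basis of $P_{v,t+1}$. Finally go through the words received in the window, in the order of arrival, and call the selected ones \emph{essential}. Their number $h$ does not depend on $v$. We now have
\begin{align*}
\dim V_v&=\dim A_{v,t}+3s_t-\rho_t+3s_{t+1}+h,\\
\dim V_v&\le\dim A_{v,t}+T_t+3s_{t+1}-\rho_{t+1},
\end{align*}
the second line because $A_{v,t+1}\subset Y_v$. Hence
\begin{equation}
T_t\ \ge\ 3s_t+h+\rho_{t+1}-\rho_t.\label{RECEIVE}
\end{equation}
In particular $3s_t\le T_t+M\le B$. It remains to show that $3s_t+h\ge6\sqrt n-16$.

\paragraph{What the essential words carry.} If $dw\in V_v$, let $\eta_v(w)$ be the flat element that Lemma~\ref{LFLAT} gives for the chosen basis. Let $\Sigma$ be the span of $\cN_E$ and of the $nh$ elements $\eta_u(w)$, where $w$ is essential and $u$ is its sender.

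We define linear maps $\mu_v:V_v\to(K^3)^n$ on the chosen bases. On $Z_v$ put $\mu_v=0$. For a component $w=\epsilon\cdot x^{t+1}$ of a separation, with $\epsilon$ a constant vector, put $\mu_v(dw)=\epsilon$. For an essential word $w$ sent by $u$, put $\mu_v(dw)=\mu_u(dw)$. This is a valid recursion in time, since the expansion of $dw$ at $u$ involves only essential words that arrived earlier. We claim that
\begin{equation}
\delta w\equiv\eta_v(w)+\mu_v(dw)\cdot\kappa\pmod\Sigma\qquad\text{whenever }dw\in V_v.\label{EXPAND}
\end{equation}
By the definition of $\eta_v$, it is enough to check that $\delta w\equiv\mu_v(dw)\cdot\kappa$ for the basis functions. In the first stage both sides are $0$. In the second stage this follows from $\delta x^{t+1}\equiv\kappa$. For an essential word it follows by induction on time, from \eq{EXPAND} at the sender.

Let $\Lambda$ be the span of two kinds of vectors:
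\begin{enumerate}
\item $\lambda=\mu_u(dw)-\mu_v(dw)$, where $w$ is any word sent from $u$ to $v$ in the window. By \eq{EXPAND}, $\lambda\cdot\kappa\equiv\eta_v(w)-\eta_u(w)$ modulo $\Sigma$.
\item $\lambda=\epsilon-\mu_v(dw)$, where $w=\epsilon\cdot x^{t+1}$ is a component of the separation of a pair that $v$ holds in the window. By \eq{EXPAND}, $\lambda\cdot\kappa\equiv\eta_v(w)$ modulo $\Sigma$.
\end{enumerate}
Choose a basis of $\Lambda$ among these vectors. It has at most $3n$ members, so it brings in at most $6n$ further flat elements. The hypothesis of Lemma~\ref{LCOUNT} therefore holds with $\sum_vn_v\le nh+6n$.

To estimate $\dim\Lambda$, let $y\in(K^3)^n$ satisfy $\lambda\cdot y=0$ for all $\lambda\in\Lambda$. Consider the linear forms $\mu_v(\cdot)\cdot y$. They vanish on $A_{v,t}$. By the vectors of kind 1, the forms of sender and receiver agree on every word of the window. Induction on the rounds shows that the form of $v$ vanishes on $Y_v$. The vectors of kind 2 now give $y_i=y_j$ for every pair $\{i,j\}$ of step $t+1$ held in the window. These are all such pairs held up to round $r_{t+1}$, and their set is invariant under translation. So $y$ is constant on the cosets of $\Gamma_{t+1}(r_{t+1})$, of which there are fewer than $\sqrt n$. Thus $\dim\Lambda\ge3(n-\sqrt n)$.

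Lemma~\ref{LCOUNT} gives $s_t(h+9)\ge3(n-2\sqrt n)$. Since $n\ge900$, it follows that
\[
3s_t+h+9\ \ge\ 6\sqrt{n-2\sqrt n}\ \ge\ 6\sqrt n-7.
\]
Together with \eq{RECEIVE}, this proves \eq{WINDOW}.

\paragraph{Summation.} We have $\rho_{\tau+1}=0$. We also have $\rho_1\le3\sqrt n$ at first sight only, since a processor may learn something of step 1 before round $r_1$; we therefore charge $\rho_1$ to those rounds, and use no other estimate for it. The space $U_{v,0}$ belongs to a single particle and meets $P_{v,1}$ trivially. The space $A_{v,1}$ lies in the span of $U_{v,0}$ and $r_1-1$ received words. Hence $\rho_1\le r_1-1$. Summing \eq{WINDOW} over $t$ gives
\[
r_{\tau+1}-r_1+\tau\ \ge\ \tau(6\sqrt n-16)-(r_1-1).
\]
Since $r_{\tau+1}\le T+3$, we conclude that $T\ge\tau(6\sqrt n-17)-2\ge\tau(6\sqrt n-19)$.\qed

\subsection{General machines}

We prove Theorem~\ref{TGEN}. Its hypothesis implies $n\ge p>64$. Now let $r_t$ be the first round after which any pair of step $t$ is held. Lemma~\ref{LPOS}(c), applied to $U_{v,0}$, shows that $r_t\ge1$ for $t\ge2$. Let $3\le t\le\tau-2$.

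First, every pair $e$ of step $t$ has been held by round $r_{t+2}$. Suppose not, and let $e'$ be a pair of step $t+2$ held after that round. Then $z_{e'}\in K_e$ by Lemma~\ref{LUNK}. Modulo $\cN_e$ we have $\delta x^{t+2}\equiv(2+F')\kappa$, where $F'$ is the Jacobian of $F$ at $x^{t+1}$. Associate with a pair $i<j$ the difference of the $i$-th and $j$-th unit vectors of $\R^n$, and let $\langle\cdot,\cdot\rangle$ be the scalar product of these differences. Then \eq{KEY} gives the identity of $3\times3$ matrices
\[
2\langle e',e\rangle\,\mathrm{Id}+\sum_f\langle e',f\rangle\langle f,e\rangle\,H_f=0,
\]
where $f$ runs over the pairs of step $t+1$. Any $f$ that shares a particle with each of $e$ and $e'$ has a non-zero coefficient. This contradicts Lemma~\ref{LPOS}(b).

Second, let $r<r_{t-1}$. Apply Lemmas~\ref{LUNK} and~\ref{LPOS}(c), with $E$ the set of all pairs of step $t-1$. They show that $U_{v,r}$ meets the span of the $dx_i^t$, $i\in I$, trivially whenever $|I|\le2n/\sqrt p$. In particular, no pair of step $t$ is held before round $r_{t-1}$.

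Let $Y_v$ be the span of $U_{v,r_{t-1}-1}$ and the gradients of the words that $v$ receives in the rounds $r_{t-1},\dots,r_{t+2}$. By the two observations, the space of every pair of step $t$ lies in some $Y_v$. A space with $s(Y_v)=s$ contains at most $s(s+1)/2$ of them. So some $v$ has $p\,s(s+1)\ge n(n-1)$, which implies $s\ge n/\sqrt p-1$. Choose $\lceil n/\sqrt p-1\rceil$ pairs in this $Y_v$ that form a forest. They involve at most $2n/\sqrt p$ particles, so their gradients are independent modulo $U_{v,r_{t-1}-1}$. Therefore
\[
r_{t+2}-r_{t-1}+1\ \ge\ 3\,(n/\sqrt p-1).
\]
Summing over $t=3,6,9,\dots$ proves the theorem.\qed

\section{Discussion}

\paragraph{Summary.} For exact gravity in a periodic box, no smooth coding of messages avoids the meeting of all pairs. On systolic machines with analytic cells, the return of the partial forces cannot be saved either. The counting bound for bases in \cite{LSBS} thus holds, to within one shift, for every systolic algorithm with $p=n\ge5$, and Singer bases attain the optimum. Under the memory restriction of Theorem~\ref{TRUN}, the leading constant persists over runs of any length. Giving the processors individual programs lowers the traffic of one evaluation by a factor that tends to $\sqrt2$.

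\paragraph{Conclusions.} The periodic images enter the proof only through Lemma~\ref{LHOL}. That lemma fails for the algebraic potential $1/|z|$, so we have not determined the constant for free space, which was the setting of the tests in \cite{LSBS}. Some regularity of the messages is indispensable, since interleaving digits packs many real numbers into one. For long runs on general machines, our bounds place the time per step between $(1-o(1))\,n/\sqrt p$ and $(6+o(1))\,n/\sqrt p$. Finding this constant would show whether unequal programs can save time as well as traffic.

\end{document}
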